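# A Short Proof of a Berry-Esseen Type Bound for Kernel Density Estimators of Length-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asghari, Fakoor and Sarmad gave Berry-Esseen type bounds for two kernel density estimators of length-biased data, with known and with estimated variance. We derive these bounds together from the classical Berry-Esseen inequality, Chebyshev's inequality and one elementary lemma. The kernel is a compactly supported second order kernel with integrable cube, and the density is positive and has a second order expansion at the point of estimation. If the reciprocal of an observation has finite variance, as the original argument requires, the rate improves from $n^{-1/6}$, up to a logarithmic factor, to $O(n^{-1/3})$ for a suitable bandwidth. The original bounds are also obtained for densities that are merely bounded near zero. An example shows that some condition near zero is necessary.

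**Keywords:** Berry-Esseen theorem; Kernel estimator; Length-biased sampling; Rate of convergence; Studentization.

## Introduction

A sample is length-biased when each unit enters it with probability proportional to its size. The study of such samples goes back to Wicksell [18] and Cox [7]. Kernel estimators of the population density were introduced by Bhattacharyya et al. [3] and Jones [12], and Borrajo et al. [4] studied the moments and the bandwidth of Jones' estimator. Both estimators are ratios of sample means, so the classical Berry-Esseen theorem does not apply to them directly.

For ordinary samples, Parzen [15] bounded the error of the normal approximation to the kernel estimator, and Hall [11] gave Edgeworth expansions that cover its studentized form. Asghari et al. treated left-truncated data in [1] and length-biased data in [2]. The main results of [2] are its Theorems 3 and 4, and we know of no other proof of them. They are reached by replacing the mean, the centring and the variance one after another. Besides the Berry-Esseen inequality, that route uses a perturbation lemma from [1], the law of the iterated logarithm for sums, its counterpart for density estimators [10], and a uniform consistency rate based on [14]. General bounds for nonlinear statistics, resting on Stein's method, are due to Chen and Shao [6] and Pinelis and Molzon [17].

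The proof given here needs none of these additional results. After a denominator is cleared, every event of interest has the form $\{W\le xD\}$, where $W$ is a sum of i.i.d. variables and $|D-1|$ is, with high probability, at most a small multiple of $1+|W|$. The normal approximation of $W$ therefore controls the studentization as well, and no consistency rate for the variance estimator has to be proved.

The ingredients have precedents. Clearing the denominator of a ratio goes back at least to Geary [9]; see [8] for recent bounds on other random ratios. Lemma 1 is a variant of the ratio lemma of Michel and Pfanzagl [13], with the constant tolerance for $|D-1|$ replaced by $\delta(1+|W|)$. Conditions of that shape occur in Stein's method [5]. The truncation we use is classical [16].

The next section fixes the notation. The results, an example and a conclusion follow, and the last section contains the proofs.

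## Preliminaries

Let $f$ be a density on $(0,\infty)$ with finite mean $\mu$, and let $Y_1,\dots,Y_n$ be i.i.d. with density $g(u)=uf(u)/\mu$. Fix $y>0$, a kernel $K$ and bandwidths $h_n>0$. With $w_1(u)=u$ and $w_2(u)=y$, define for $i=1,2$

$$\hat\mu=\Big(\frac1n\sum_{j=1}^n\frac1{Y_j}\Big)^{-1},\qquad f_{ni}(y)=\frac{\mu}{nh_n}\sum_{j=1}^n\frac{1}{w_i(Y_j)}K\Big(\frac{Y_j-y}{h_n}\Big),\qquad \hat f_{ni}(y)=\frac{\hat\mu}{\mu}f_{ni}(y).$$

Thus $\hat f_{n1}$ is the estimator of Jones and $\hat f_{n2}$ is that of Bhattacharyya et al. The asymptotic variance and its estimators are

$$\sigma^2(y)=\frac{\mu f(y)}{y}\int K^2(t)\,dt,\qquad \hat\sigma_{ni}^2(y)=\frac{\hat\mu\,\hat f_{ni}(y)^+}{y}\int K^2(t)\,dt.$$

The positive part $a^+=\max(a,0)$ matters only if $K$ takes negative values.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The quantities to be bounded are

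$$\Delta_{ni}=\sup_{x\in\mathbb R}\Big|P\Big(\sqrt{nh_n}\,[\hat f_{ni}(y)-f(y)]\le x\sigma(y)\Big)-\Phi(x)\Big|,$$

$$\hat\Delta_{ni}=\sup_{x\in\mathbb R}\Big|P\Big(\sqrt{nh_n}\,[\hat f_{ni}(y)-f(y)]\le x\hat\sigma_{ni}(y)\Big)-\Phi(x)\Big|.$$

The effect of very small observations is measured by

$$b_n=h_n\int_0^\infty\frac{f(u)}{\max(u,\tau_n)}\,du,\qquad\text{where }\tau_n=\sqrt{h_n/n}.$$

The only limit theorem we quote is the classical Berry-Esseen inequality [16, Chapter 5]. If $Z_1,\dots,Z_n$ are i.i.d. with finite third moment, and their sum $S$ has mean $m$ and variance $s^2>0$, then for an absolute constant $C_0$

$$\sup_x\Big|P(S\le x)-\Phi\Big(\frac{x-m}{s}\Big)\Big|\le \frac{C_0\,nE|Z_1-EZ_1|^3}{s^3}\le\frac{8C_0\,nE|Z_1|^3}{s^3}.\tag{1}$$

## Results

### Main Theorem

We use the following assumptions.

**B1.** $K$ vanishes outside $[-1,1]$, $\int|K|^3<\infty$, $\int K=1$ and $\int tK(t)\,dt=0$.

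**B2.** $h_n\to0$ and $nh_n\to\infty$.

**B3.** $f(y)>0$ and $f(y+s)=f(y)+f'(y)s+O(s^2)$ as $s\to0$.

**Theorem 1.** *Under B1–B3, for $i=1,2$,*

$$\Delta_{ni}+\hat\Delta_{ni}=O\big((nh_n)^{-1/2}+n^{1/2}h_n^{5/2}+b_n\big).$$

The bounds of [2] are expressed through

$$a_n=(nh_n)^{-1/2}+(h_n\log\log n)^{1/4}+h_n+n^{1/2}h_n^{5/2}.$$

**Corollary 1.** *Let B1–B3 hold and let $i\in\{1,2\}$.*

**i:** *If $EY_1^{-2}<\infty$, then*

$$\Delta_{ni}+\hat\Delta_{ni}=O\big((nh_n)^{-1/2}+n^{1/2}h_n^{5/2}\big),$$

*which is $O(n^{-1/3})$ for $h_n=n^{-1/3}$.*

**ii:** *If $f$ is bounded near zero, then*

$$\Delta_{ni}+\hat\Delta_{ni}=O\big((nh_n)^{-1/2}+n^{1/2}h_n^{5/2}+h_n\log n\big).$$

*In both cases $\Delta_{ni}+\hat\Delta_{ni}=O(a_n)$.*

**Remark 1.** Theorems 3 and 4 of [2] assert that

$$\Delta_{ni}=O(a_n),\qquad \hat\Delta_{n1}=O\Big(a_n+\sqrt{\tfrac{\log n}{nh_n}}\Big),\qquad \hat\Delta_{n2}=O\Big(a_n+\sqrt{\tfrac{\log\log n}{nh_n}}\Big).\tag{2}$$

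The middle bound is stated under Assumption H of [2], which says that $Y_1$ is bounded away from zero. Corollary 1 gives all three bounds, without H and without the two extra terms. The qualifier "a.s." in Theorem 4 of [2] can be dropped, since $\hat\Delta_{ni}$ is not random.

**Remark 2.** The assumptions of [2] are cited there by their labels in [1], whose wording we were unable to consult. We have therefore taken B1–B3 from the proofs in [2]. Those proofs integrate $K$, $K^2$ and $K^3$ over $[-1,1]$, divide by $\sigma(y)$, and obtain $Ef_{ni}(y)-f(y)=O(h_n^2)$ by Taylor expansion. We use the second order conditions only for this same bias estimate. Once it is granted, B3 can be weakened to $f(y)>0$ and $f(y+s)=f(y)+O(|s|)$.

The condition $EY_1^{-2}<\infty$ enters [2] in the proof of its Theorem 2, where the law of the iterated logarithm is applied to $\sum_j1/Y_j$. It follows from H. Part ii of Corollary 1 also covers densities, such as the exponential, for which it fails.

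### An example

The bounds (2) cannot hold without some restriction on $f$ near zero.

**Proposition 1.** *Let $f(u)=u^{-9/10}e^{-u}/\Gamma(1/10)$, $y>0$ and $h_n=n^{-2/3}$, and let $K$ satisfy B1. Then there is $c>0$ such that $\min(\Delta_{ni},\hat\Delta_{ni})\ge cn^{-1/10}$ for $i=1,2$ and all large $n$.*

Here B1–B3 hold, and each rate in (2) is $n^{-1/6}$ up to a logarithmic factor.

## Conclusion

Both estimators, with known or estimated variance, are handled by one application of the Berry-Esseen inequality. The fluctuation of $\hat\mu$ is kept inside the sum to which the inequality is applied. Under B1–B3 and $EY_1^{-2}<\infty$, this removes the term $(h_n\log\log n)^{1/4}$ that limited the rate in [2] to about $n^{-1/6}$.

## Proofs

Constants, including those implied by $O(\cdot)$, do not depend on $n$ or $x$. For a random variable $W$, put $d(W)=\sup_x|P(W\le x)-\Phi(x)|$.

**Lemma 1.** *Let $W$ and $D$ be random variables, not necessarily independent, and let $\delta>0$. If $d(W)\le\delta$ and $P\big(|D-1|>\delta(1+|W|)\big)\le\delta$, then*

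$$\sup_x|P(W\le xD)-\Phi(x)|\le16\delta.$$

**Proof.** We may assume $\delta\le1/4$. The probability that $W$ lies in an interval is within $2\delta$ of the standard normal probability of that interval. With Markov's inequality, this gives $P(|W|>1/(4\delta))\le6\delta$. Hence, outside an event of probability at most $7\delta$,

$$|D-1|\le\delta(1+|W|)\le\tfrac12 .$$

Fix $x$. Suppose that these inequalities hold and that exactly one of $W\le x$ and $W\le xD$ is true. Then $|W-x|\le|x||D-1|\le|x|/2$. In particular $|W|\le2|x|$, and so

$$|W-x|\le r:=\min\{|x|/2,\ \delta|x|(1+2|x|)\}.$$

On $[x-r,x+r]$ the normal density is at most $\varphi(x/2)$. Since $|x|\varphi(x/2)\le1/2$ and $x^2\varphi(x/2)\le5/4$,

$$P(|W-x|\le r)\le2\delta+2\delta|x|(1+2|x|)\varphi(x/2)\le8\delta .$$

Thus $|P(W\le xD)-P(W\le x)|\le15\delta$, and the lemma follows. □

**Proof of Theorem 1.** Write $h,\tau,\sigma,w$ for $h_n,\tau_n,\sigma(y),w_i$, and let

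$$\delta_n=(nh)^{-1/2}+n^{1/2}h^{5/2}+b_n.$$

The geometric mean of the first two terms is $h$, so $h\le\delta_n$. Since $\Delta_{ni},\hat\Delta_{ni}\le1$, we need only consider large $n$ for which $\delta_n$ is below a small fixed constant.

*Step 1: clearing the denominator.* Put

$$\lambda=\frac{\sqrt{nh}\,f(y)}{\sigma},\qquad A=\frac{f_{ni}(y)}{f(y)},\qquad M=\frac{\mu}{\hat\mu}=\frac1n\sum_{j=1}^n\frac{\mu}{Y_j},\qquad W=\lambda(A-M).$$

By the definitions, $\sqrt{nh}\,[\hat f_{ni}(y)-f(y)]=\sigma W/M$ and $\hat\sigma_{ni}(y)=\sigma\sqrt{A^+}/M$. As $M>0$, the events in $\Delta_{ni}$ and $\hat\Delta_{ni}$ are exactly

$$\{W\le xM\}\qquad\text{and}\qquad\{W\le x\sqrt{A^+}\}.\tag{3}$$

Now $|\sqrt{A^+}-1|\le|A-1|$ and $A=M+W/\lambda$. So both $D=M$ and $D=\sqrt{A^+}$ satisfy

$$|D-1|\le\lambda^{-1}\big(\lambda|M-1|+|W|\big).$$

Since $\lambda^{-1}=O(\delta_n)$, Lemma 1 with $\delta=C\delta_n$ reduces the theorem to

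$$P(\lambda|M-1|>1)=O(\delta_n)\qquad\text{and}\qquad d(W)=O(\delta_n).\tag{4}$$

*Step 2: moments.* Let

$$X_j=\frac{\mu}{\sigma\sqrt{nh}\,w(Y_j)}K\Big(\frac{Y_j-y}{h}\Big),\qquad V_j=\frac{\lambda\mu}{nY_j}\,I(Y_j>\tau).$$

Because $h/\tau=n\tau=\sqrt{nh}$, we have

$$b_n=\sqrt{nh}\int_0^\tau f(u)\,du+h\int_\tau^\infty\frac{f(u)}u\,du.$$

Clearly $\sum X_j=\lambda A$. Also $\sum V_j=\lambda M$ unless some $Y_j\le\tau$, an event of probability at most $(n\tau/\mu)\int_0^\tau f\le b_n/\mu$. Since $\lambda/n=\tau f(y)/\sigma$, we have $0\le V_1\le C$, and

$$nEV_1=\lambda\int_\tau^\infty f(u)\,du=\lambda+O(b_n),\qquad nEV_1^2=\frac{\lambda^2\mu}{n}\int_\tau^\infty\frac{f(u)}u\,du=O(b_n).\tag{5}$$

The function $q(u)=uf(u)/w(u)$ has an expansion at $y$ of the form in B3, with $q(y)=f(y)$. Substituting $u=y+th$ and using B1 and $w(y)=y$, we get

$$\begin{aligned}
nEX_1&=\frac{\sqrt{nh}}{\sigma}\int_{-1}^1K(t)\,q(y+th)\,dt=\lambda+O(n^{1/2}h^{5/2}),\\
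nEX_1^2&=\frac{\mu}{\sigma^2}\int_{-1}^1K^2(t)\,\frac{q(y+th)}{w(y+th)}\,dt=1+O(h).
\end{aligned}\tag{6}$$

The same substitution gives $nE|X_1|^k=O((nh)^{1-k/2})$ for $k=1,3$. If $X_1\ne0$, then $Y_1\ge y/2$ and hence $V_1\le C\tau$. Therefore $nE|X_1V_1|=O(\tau\sqrt{nh})=O(h)$.

*Step 3: proof of (4).* By Chebyshev's inequality and (5),

$$P(\lambda|M-1|>1)\le b_n/\mu+nEV_1^2+(nEV_1-\lambda)^2=O(\delta_n).$$

By Step 2, the sum $S=\sum(X_j-V_j)$ has mean $m=O(\delta_n)$ and variance

$$s^2=nE(X_1-V_1)^2-m^2/n=1+O(\delta_n),$$

so we may assume $1/2\le s\le2$. As $V_1$ is bounded,

$$nE|X_1-V_1|^3\le4nE|X_1|^3+CnEV_1^2=O(\delta_n).$$

The functions $\varphi(t)$ and $t\varphi(t)$ are bounded, so the mean value theorem gives $|\Phi((x-m)/s)-\Phi(x)|\le C(|m|+|s-1|)$ for all $x$. Hence (1) yields $d(S)=O(\delta_n)$. Finally $P(W\ne S)\le b_n/\mu$, so $d(W)=O(\delta_n)$. □

**Proof of Corollary 1.** In case i,

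$$b_n\le h\int_0^\infty\frac{f(u)}u\,du=h\mu EY_1^{-2},$$

and $h\le(nh)^{-1/2}+n^{1/2}h^{5/2}$. The resulting bound is clearly $O(a_n)$.

In case ii, let $f\le C$ on $(0,\gamma)$. For large $n$ we have $1/n\le\tau<\gamma$, so

$$b_n\le h\big(C+C\log(\gamma/\tau)+1/\gamma\big)=O(h\log n).$$

If $h\le n^{-1/5}$, then $h\log n=O(h^{1/4})=O(a_n)$. Otherwise $a_n\ge1$, and the bound $O(a_n)$ is trivial. □

**Proof of Proposition 1.** We keep the notation of Step 1. The probability $P(Y_1\le\mu/(4n))$ is asymptotic to a positive multiple of $n^{-11/10}$, and one such observation forces $M\ge4$. Hence $P(M\ge4)\ge c_1n^{-1/10}$ for some $c_1>0$ and all large $n$. By (6) and Chebyshev's inequality, $P(A>2)=O(\lambda^{-2})=O(n^{-1/3})$.

If $M\ge4$ and $A\le2$, then $W\le-\lambda M/2\le-\lambda\sqrt{A^+}/2$. At $x=-\lambda/2$, both events in (3) therefore have probability at least $c_1n^{-1/10}-O(n^{-1/3})$, while $\Phi(-\lambda/2)\le4\lambda^{-2}=O(n^{-1/3})$. □
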